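\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Powers correlation analysis of illiquid assets with an arbitrary zero-return process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to detect volatility dynamics when many returns are zero and the variance changes over time. Patilea and Ra\"{\i}ssi (2021) treat independent zeros with a piecewise Lipschitz probability. We propose powers correlations that are asymptotically equivalent to their oracle versions, and have simultaneous confidence bands over all lags, with no assumption on the zero process. The portmanteau statistic is asymptotically chi-squared for any exogenous zeros that leave a diverging number of pairs of non-zero returns. The same holds when the zeros react to past returns with bounded, fading feedback. Half as many moments as before are needed. The lag-one test is strictly more powerful than the earlier oracle test, and attains the power envelope of all valid tests against local ARCH alternatives, for every regular innovation density. With feedback, detection at rate $n^{-1/2}$ is possible exactly when the scale has total variation $o(\sqrt n)$.
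\end{abstract}

\section{Introduction}

Volatility clustering is usually diagnosed from the autocorrelations of $|r_t|^\delta$, where $r_t$ is a return and $\delta>0$. The first lags are tested jointly, as in McLeod and Li (1983), and the distant ones are inspected for signs of long memory. A deterministic change of variance can trigger both diagnostics. See Mikosch and St\u{a}ric\u{a} (2004), and Patilea and Ra\"{\i}ssi (2014) for a corrected test.

For illiquid assets, the zero returns are a second source of false alarms. This was shown by Patilea and Ra\"{\i}ssi (2021), hereafter PR, who propose to center $|r_t|^\delta$ at a kernel estimate of its mean. Their main result (Propositions 3.4 and 4.1) states that finitely many such correlations are equivalent to their oracle versions, and are asymptotically normal. It assumes independent zeros, a piecewise Lipschitz probability and variance, and moments of order $4\delta$. Observed zeros are less regular. They can be periodic, serially dependent and sensitive to market conditions; see Sucarrat and Gr{\o}nneberg (2022), Francq and Sucarrat (2023), and Stauskas and Sucarrat (2025).

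We show that the zero process need not be modeled or estimated, and that power is gained by not doing so. One statistic improves the result of PR in four ways.
\begin{enumerate}
\item Its oracle equivalence holds for \emph{every} zero process, under moments of order $2\delta$, and with a growing number of variance breaks. Simultaneous bands for the whole correlogram hold in the same generality (Propositions \ref{equiv} and \ref{bands}).
\item Its limit is pivotal for arbitrary, possibly vanishing, trading probabilities, even with feedback from past returns (Proposition \ref{chi}).
\item It estimates the latent powers correlations consistently. Its local power exceeds that of the oracle of PR, and no valid test has more (Propositions \ref{power} and \ref{opt}).
\item The condition on the variance cannot be weakened by any method (Proposition \ref{opt}).
\end{enumerate}
A new statistic is needed even in the model of PR: their equivalence fails in the presence of a break (Proposition \ref{fail}).

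Our construction combines known devices. Using only the observed pairs goes back to the amplitude modulation literature, where the missing dates are independent of a stationary series; see Parzen (1963) and Stoffer and Toloi (1992). The studentization is of the type used by Dalla, Giraitis and Phillips (2022). Li, Giraitis and Sucarrat (2025) test the autocorrelations of the returns themselves under non-stationary zeros, whereas powers have an unknown moving mean. Shifting means are removed by differencing in Cui, Levine and Zhou (2020) and Liu et al.\ (2025), for fully observed series. The filter that we apply to the lagged powers is the IVX filter of Phillips and Magdalinos (2009), run on the clock of the observed pairs. Its role here, to cancel a bias by predictable weights, is close to that of the decorrelation of Deshpande et al.\ (2018). To our knowledge, no earlier test of powers correlations allows for both endogenous zeros and an unknown time-varying variance.

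Section \ref{frame} sets out the assumptions and examines kernel centering. Section \ref{corr} introduces the statistics and gives their null behavior. Power is studied in Section \ref{pow} and illustrated in Section \ref{num}. Section \ref{concl} concludes, and the proofs follow the references.

\section{The framework and the limits of kernel centering}\label{frame}

We observe $r_1,\dots,r_n$, whose law may depend on $n$. Fix $\delta>0$, and let
$$a_t=\mathbf 1\{r_t\ne0\},\qquad Y_t=|r_t|^\delta,\qquad \mathcal F_t=\sigma(r_1,\dots,r_t),$$
with $a_t=0$ for $t\le0$. We call $(a_t)$ the zero process. Constants in the assumptions do not depend on $t$ or $n$. The null hypothesis is that a price change, given that it occurs, is independent of the past.

\begin{assumption}[No volatility dynamics]\label{null}
Given $\mathcal F_{t-1}$ and $a_t=1$, the return $r_t$ has a non-random law $F_t$. For $X_t\sim F_t$, put $\mu_t=E|X_t|^\delta$ and $\varepsilon_t=|X_t|^\delta/\mu_t$. The $\varepsilon_t^2$ are uniformly integrable over $t$ and $n$, and $s_t^2=Var(\varepsilon_t)$ is bounded away from zero.
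\end{assumption}

\begin{assumption}[Time-varying scale]\label{scale}
We have $0<\underline\mu\le\mu_t\le\overline\mu<\infty$ and $\sum_{t=2}^n|\mu_t-\mu_{t-1}|=O(V_n)$, where $V_n\ge1$.
\end{assumption}

Neither assumption restricts $\pi_t=P(a_t=1\mid\mathcal F_{t-1})$. The next one is used for exact limit laws, but not for the oracle equivalence or the bands.

\begin{assumption}[Bounded and fading feedback]\label{feed}
There are arbitrary numbers $p_t\in[0,1]$, and constants $\kappa\in(0,1]$, $\varrho\in(0,1)$ and $L$, such that for every history
$$\kappa p_t\le\pi_t\le p_t/\kappa,\qquad 1-\pi_t\ge\kappa(1-p_t).$$
If two histories share their last $\ell$ returns, the corresponding values of $\pi_t$ differ by at most $Lp_t\varrho^\ell$.
\end{assumption}

We write $n_h=\sum_{t=h+1}^np_tp_{t-h}$. None of these quantities has to be known.

\begin{example}[The model of PR]\label{exPR}
Here $r_t=a_tv(t/n)\eta_t$ with independent pairs $(\eta_t,a_t)$. The law of $\eta_t$ given $a_t=1$ is continuous and fixed, and $P(a_t=1)=g(t/n)$. The functions $g$ and $v$ are piecewise Lipschitz, with $0<g<1$ and $\inf v>0$. If $E(|\eta_t|^{2\delta}\mid a_t=1)<\infty$, Assumptions \ref{null}--\ref{feed} hold with $V_n=1$ and $n_h\sim n\int_0^1g^2$.
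\end{example}

\begin{example}[Exogenous zeros]\label{exexo}
Let $(a_t)$ have any law, and suppose that, given the whole of it, the non-zero returns are independent with laws $F_t$. Conditionally on $(a_t)$, Assumption \ref{feed} holds with $p_t=a_t$. This includes closures, periodic patterns and zeros with long memory.
\end{example}

\begin{example}[Zeros driven by past returns]
Assumption \ref{feed} holds for the dynamic logit model
$$\pi_t=\frac{p_te^{y_t}}{1-p_t+p_te^{y_t}},\qquad y_t=\sum_{j=1}^{t-1}\varrho^jb_{t,j}(r_{t-j}),$$
for any $(p_t)$ and any uniformly bounded functions $b_{t,j}$.
\end{example}

The adaptive correlations of PR are $\tilde\rho(h)=\tilde\gamma(h)/\tilde\gamma(0)$, where
$$\tilde\gamma(h)=\frac1n\sum_{t=h+1}^n(Y_t-\widetilde Y_t)(Y_{t-h}-\widetilde Y_{t-h}),\qquad \widetilde Y_t=\frac1{nb}\sum_{j=1}^nK\Big(\frac{t-j}{nb}\Big)Y_j.$$
Their oracle has $EY_t$ in place of $\widetilde Y_t$. In Example \ref{exexo}, $Cov(Y_t,Y_{t-h})=\mu_t\mu_{t-h}Cov(a_t,a_{t-h})$, so even the oracle takes clustered zeros for clustered volatility. The kernel step adds a difficulty of its own.

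\begin{proposition}\label{fail}
Consider Example \ref{exPR} with $E(|\eta_t|^{4\delta}\mid a_t=1)<\infty$. Let $K$ be a bounded, symmetric, unimodal density, and let $b\to0$ and $nb^2\to\infty$. If $v^\delta g$ has distinct one-sided limits at a point of $(0,1)$, then $\sqrt n\tilde\rho(h)\pto+\infty$ for every $h\ge1$.
\end{proposition}

All the bandwidths allowed by Assumption 6 of PR satisfy these conditions. Thus their Proposition 4.1, as stated in the version cited here, does not hold across breaks. Their result for the oracle is not affected.

\section{Corrected statistics}\label{corr}

\subsection{Construction}

Fix a lag $h\ge1$ and an integer $k\ge2$. Let $t_1<\dots<t_{N_h}$ be the dates at which $a_ta_{t-h}=1$. Group their indices in blocks $B_j=\{i:j^2\le i<(j+1)^2\}$. For $i\in B_j$ with $j\ge k$, let $\hat\mu_i$ be the average of $Y_{t_l}$ over $l\in B_{j-1}$, and put
$$U_i=\frac{Y_{t_i}}{\hat\mu_i}-1,\qquad Z_i=\min\Big(\frac{Y_{t_i-h}}{\hat\mu_i},k\Big)-1.$$
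Set $U_i=Z_i=0$ for $i<k^2$. The lagged terms are then filtered:
\begin{equation}\label{filter}
W_i=Z_i-\frac1k\sum_{l<i}W_l.
\end{equation}
Let $G_{t,h}=W_iU_i$ if $t=t_i$, and $G_{t,h}=0$ at the other dates. With $G_t=(G_{t,1},\dots,G_{t,m})'$, define $S=\sum_tG_t$, $\widehat\Omega=\sum_tG_tG_t'$, and
$$\hat\rho(h)=\frac{S_h}{\sum_iW_i^2},\qquad T_h=\frac{S_h}{\widehat\Omega_{hh}^{1/2}},\qquad Q_m=S'\widehat\Omega^{-}S.$$
Here $\widehat\Omega^-$ is the Moore--Penrose inverse and $0/0=0$. The oracle quantities, marked by a superscript $0$, are built in the same way from
$$U_i^0=Y_{t_i}/\mu_{t_i}-1,\qquad Z_i^0=\min(Y_{t_i-h}/\mu_{t_i-h},k)-1,\qquad i\ge1.$$

The reason for \eqref{filter} is as follows. If large returns attract trades, the $Z_i$ are a selected sample and are not centered. The error of $\hat\mu_i$ then enters $\sum Z_iU_i$ at first order. The partial sums of the $W_i$, on the other hand, never exceed $k^2$ in absolute value, however the pairs were selected. A summation by parts therefore removes any error of small total variation.

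\begin{assumption}[Tuning]\label{tune}
The integer $k$ and a number $\nu\le n$ are non-random functions of $n$ such that
$$k\to\infty,\qquad\lambda_n:=k^2(V_n+\nu^{1/4})/\nu^{1/2}\to0.$$
\end{assumption}

The number $\nu$ stands for the smallest count of pairs at which a lag is to be assessed. A suitable $k$ exists whenever $V_n=o(\sqrt\nu)$. If $V_n=1$, the choice $k=\lceil\log n\log\log n\rceil$ works for all $\nu\ge(\log n)^9$. No bandwidth has to be selected from the data. We put $\bar N_h=\max(N_h,\nu)$.

\subsection{Unrestricted zero process}

\begin{proposition}\label{equiv}
Let Assumptions \ref{null}, \ref{scale} and \ref{tune} hold. For every zero process and every fixed $h$,
$$\bar N_h^{-1/2}(S_h-S_h^0)\pto0,\qquad\bar N_h^{-1}\sum_{t=1}^n(G_{t,h}-G^0_{t,h})^2\pto0.$$
\end{proposition}

An assessment of long memory involves many lags at once. The next result covers that use.

\begin{proposition}\label{bands}
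Let Assumptions \ref{null}, \ref{scale} and \ref{tune} hold, and let $m=m_n<n$ satisfy $\log m=o(k)$. For every zero process and every $\epsilon>0$, with probability tending to one,
$$S_h^2\le(2+\epsilon)\big(\widehat\Omega_{hh}+\epsilon\bar N_h\big)\log(m\log n)\qquad\text{for all }1\le h\le m.$$
\end{proposition}

With the above choice of $k$, one may take $m=n-1$. Since the zero process may change freely with $n$, both propositions hold uniformly over all zero processes.

\subsection{The portmanteau test}

\begin{proposition}\label{chi}
Fix $m\ge1$, and let Assumptions \ref{null}--\ref{tune} hold with $\min_{h\le m}n_h\ge\nu$. Then $Q_m\dto\chi^2_m$, and $T_h\dto\mathcal N(0,1)$ for each $h\le m$.
\end{proposition}

In Example \ref{exexo}, conditioning shows that the same limits hold as soon as $P(\min_{h\le m}N_h\ge\nu)\to1$. When $V_n=1$, the counts $N_h$ may diverge arbitrarily slowly, and at different rates.

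\begin{remark}\label{stop}
Assumption \ref{feed} cannot simply be dropped from Proposition \ref{chi}, because of optional stopping. Take i.i.d.\ non-zero returns and $k=\lceil\log n\log\log n\rceil$. Let trading cease at the first of the dates $\lfloor n^{j/(j+1)}\rfloor$, $1\le j\le J$, at which the current value of $T_1$ exceeds $x$. Without stopping, these $J$ values are asymptotically independent standard normal variables, by \eqref{expand} below with $\theta=0$. Hence $\liminf P(T_1>x)\ge1-\Phi(x)^J$, where $\Phi$ is the standard normal distribution function. A critical value for $T_1$ that is valid for all zero processes must therefore diverge, as it does in Proposition \ref{bands}.
\end{remark}

\section{Power and optimality}\label{pow}

We consider the power ARCH(1) alternative of PR, with a scale $(\mu_t)$ that satisfies Assumption \ref{scale}:
\begin{equation}\label{arch}
r_t=a_t\mu_t^{1/\delta}x_t,\qquad x_t=H_t^{1/\delta}\eta_t,\qquad H_t=1-\theta+\theta|x_{t-1}|^\delta.
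\end{equation}
The $\eta_t$ are i.i.d.\ and non-zero, with a fixed law such that $E|\eta_t|^\delta=1$ and $Var(|\eta_t|^\delta)=s^2\in(0,\infty)$. We take $\theta\ge0$ with $\theta^2(1+s^2)<1$, and $(x_t)$ stationary. The latent powers $|x_t|^\delta$ then have autocorrelations $\theta^h$. The process $(a_t)$ is independent of $(\eta_t)$, and otherwise arbitrary.

\begin{proposition}\label{power}
In model \eqref{arch}, let Assumption \ref{tune} hold, fix $h$, and suppose that $P(N_h\ge\nu)\to1$.
\begin{itemize}
\item[(i)] If $\theta>0$ is fixed, then $\hat\rho(h)\pto\theta^h$, $T_h\pto\infty$, and $Q_m\pto\infty$ for $m\ge h$.
\item[(ii)] If $h=1$ and $\theta=\theta_n$ satisfies $\theta_n\sqrt{N_1}\pto\vartheta\in[0,\infty)$, then $T_1\dto\mathcal N(\vartheta,1)$.
\end{itemize}
\end{proposition}

To compare tests, we return to the zeros and scale of PR. Let the $a_t$ be independent with $P(a_t=1)=g(t/n)$, and let $\mu_t=v^\delta(t/n)$, where $g$ and $v$ are as in Example \ref{exPR} and $\sup g<1$. Let $P_\vartheta$ be the law of \eqref{arch} with $\theta=\vartheta(n\int g^2)^{-1/2}$. Suppose that $\eta_t$ has a density $f$, and that the densities $f_H$ of $H^{1/\delta}\eta_t$ are differentiable in quadratic mean: for some $\psi\in L^2(f)$,
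\begin{equation}\label{dqm}
\int\Big(\sqrt{f_{1+y}}-\sqrt f-\frac y2\psi\sqrt f\Big)^2=o(y^2),\qquad y\to0.
\end{equation}
Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Given $(V_n)$, a sequence of tests $\varphi_n(r_1,\dots,r_n)\in[0,1]$ is called \emph{valid} if $\limsup E\varphi_n\le\alpha$ whenever Assumptions \ref{null}--\ref{feed} hold with $p_t=g(t/n)$.

\begin{proposition}\label{opt}
In this setting, let $\vartheta>0$.
\begin{itemize}
\item[(i)] Every valid sequence satisfies $\limsup E_\vartheta\varphi_n\le\Phi(\vartheta-z_\alpha)$. If $V_n=o(\sqrt n)$ and $k$ satisfies Assumption \ref{tune} with $\nu=n_1$, the test $\mathbf 1\{T_1>z_\alpha\}$ is valid and attains this bound.
\item[(ii)] If $\liminf V_n/\sqrt n>0$, every valid sequence satisfies $\limsup E_\vartheta\varphi_n\le\alpha$.
\item[(iii)] The one-sided test based on the lag-one oracle correlation of PR has limiting power $\Phi(\vartheta\sqrt{\mathrm{ARE}}-z_\alpha)$, where
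$$\mathrm{ARE}=\frac{\big(\int v^{2\delta}g^2\big)^2}{\int g^2\,\int v^{4\delta}g^2\{1+(1-g)/s^2\}^2}<1.$$
\end{itemize}
\end{proposition}

Part (i) holds for every $f$ satisfying \eqref{dqm}, so a test that knows the innovation density can do no better than $T_1$. The reason is that endogenous zeros can imitate the component of the alternative that leaves the conditional mean of $Y_t$ unchanged. What remains is a bound of the type found by Chamberlain (1987) for conditional moment models. Part (ii) says that, once the scale has variation of order $\sqrt n$, they can imitate the remaining component too. Both lower bounds use only feedback from the previous return. They are not claimed for tests that are valid for exogenous zeros alone.

\section{Numerical illustrations}\label{num}

The table evaluates Proposition \ref{opt}(iii) for Gaussian innovations and constant $g$ and $v$. Then $s^2=\pi/2-1$ for $\delta=1$, and $s^2=2$ for $\delta=2$. The last row is the limiting power of the oracle of PR at level $5\%$, at the alternative where $T_1$ has limiting power $0.90$.
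\begin{center}
\begin{tabular}{|c|ccc|ccc|}\hline
&\multicolumn{3}{c|}{$\delta=1$}&\multicolumn{3}{c|}{$\delta=2$}\\
$g$&0.9&0.5&0.2&0.9&0.5&0.2\\\hline
ARE&0.72&0.28&0.17&0.91&0.64&0.51\\
Power&0.80&0.47&0.33&0.87&0.76&0.67\\\hline
\end{tabular}
\end{center}
For the absolute returns of an asset that trades half of the time, that oracle needs about 3.5 times as many observations as $T_1$. These values are asymptotic. We have not studied finite-sample behavior.

\section{Conclusion}\label{concl}

Powers correlations of an illiquid asset can be analyzed without a model for its zeros. Restricting them to the observed pairs removes the noise created by the zeros, and the filter \eqref{filter} removes the bias created by selection and by variance changes. The resulting bands are valid for every zero process. Under bounded and fading feedback the critical values are the standard ones. In that case neither the local power at lag one nor the admissible variation of the scale can be improved.

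\section*{References}
\begin{description}
\item[]{\sc Bressaud, X., Fern\'andez, R., and Galves, A.} (1999) Decay of correlations for non H\"olderian dynamics. A coupling approach. \textit{Electronic Journal of Probability} 4, paper 3.
\item[]{\sc Chamberlain, G.} (1987) Asymptotic efficiency in estimation with conditional moment restrictions. \textit{Journal of Econometrics} 34, 305--334.
\item[]{\sc Cui, Y., Levine, M., and Zhou, Z.} (2020) Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach. \texttt{arXiv:2003.05006}.
\item[]{\sc Dalla, V., Giraitis, L., and Phillips, P.C.B.} (2022) Robust tests for white noise and cross-correlation. \textit{Econometric Theory} 38, 913--941.
\item[]{\sc Delyon, B.} (2009) Exponential inequalities for sums of weakly dependent variables. \textit{Electronic Journal of Probability} 14, 752--779.
\item[]{\sc Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M.} (2018) Accurate inference for adaptive linear models. \textit{Proceedings of the 35th International Conference on Machine Learning}.
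\item[]{\sc Francq, C., and Sucarrat, G.} (2023) Volatility estimation when the zero-process is nonstationary. \textit{Journal of Business and Economic Statistics} 41, 53--66.
\item[]{\sc Hall, P., and Heyde, C.C.} (1980) \textit{Martingale Limit Theory and Its Application}. Academic Press.
\item[]{\sc Li, Y., Giraitis, L., and Sucarrat, G.} (2025) Are intraday returns autocorrelated? Working Paper 987, Queen Mary University of London.
\item[]{\sc Liu, Z., Hao, N., Niu, Y.S., Xiao, H., and Ding, H.} (2025) Autocorrelation test under frequent mean shifts. \texttt{arXiv:2510.21047}.
\item[]{\sc McLeod, A.I., and Li, W.K.} (1983) Diagnostic checking ARMA time series models using squared-residual autocorrelations. \textit{Journal of Time Series Analysis} 4, 269--273.
\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378--390.
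\item[]{\sc Parzen, E.} (1963) On spectral analysis with missing observations and amplitude modulation. \textit{Sankhy\=a A} 25, 383--392.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2014) Testing second-order dynamics for autoregressive processes in presence of time-varying variance. \textit{Journal of the American Statistical Association} 109, 1099--1111.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. \texttt{arXiv:2104.04472}, version of April 2021.
\item[]{\sc Phillips, P.C.B., and Magdalinos, T.} (2009) Econometric inference in the vicinity of unity. Working paper, Singapore Management University.
\item[]{\sc Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A.} (2009) Semiparametric minimax rates. \textit{Electronic Journal of Statistics} 3, 1305--1321.
\item[]{\sc Stauskas, O., and Sucarrat, G.} (2025) Testing the zero-process of intraday financial returns for non-stationary periodicity. \textit{Journal of Financial Econometrics} 23, nbaf013.
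\item[]{\sc Steele, J.M.} (1986) An Efron--Stein inequality for nonsymmetric statistics. \textit{Annals of Statistics} 14, 753--758.
\item[]{\sc Stoffer, D.S., and Toloi, C.M.C.} (1992) A note on the Ljung--Box--Pierce portmanteau statistic with missing data. \textit{Statistics and Probability Letters} 13, 391--396.
\item[]{\sc Sucarrat, G., and Gr{\o}nneberg, S.} (2022) Risk estimation with a time-varying probability of zero returns. \textit{Journal of Financial Econometrics} 20, 278--309.
\item[]{\sc van der Vaart, A.W.} (1998) \textit{Asymptotic Statistics}. Cambridge University Press.
\end{description}

\section*{Proofs}

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

\begin{proof}[Proof of Proposition \ref{fail}]
Let $y_t=EY_t$ for $1\le t\le n$ and $y_t=0$ otherwise. This sequence has bounded total variation. The weights $w_j=K(j/(nb))/(nb)$ satisfy $\sum_jw_j\le C$ and $\max_jw_j\le C/(nb)$. Hence $d=y-w*y$ is bounded and has bounded total variation, and the increments of $w*y$ are $O(1/(nb))$.

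Let $J$ be the size of the jump of $y$. Within $cnb$ dates of it, for $c$ small, $w*y$ moves by at most $J/8$, while $y_t$ stays within $o(1)$ of its one-sided limits. So $|d_t|\ge J/4$ throughout one side of this window, and
$$\sum_{t=h+1}^nd_td_{t-h}\ge\sum_{t=h+1}^nd_t^2-C\sum_t|d_t-d_{t-h}|\ge cnb.$$
The vector of residuals is $d+(I-\mathbf W)(Y-y)$, where $\mathbf W=(w_{t-j})$ has bounded operator norm. The part of $n\tilde\gamma(h)$ that is linear in $Y-y$ is centered with variance $O(n)$. The quadratic part has a matrix with bounded operator norm and diagonal entries $O(1/(nb))$. It therefore has mean $O(1/b)=o(\sqrt n)$ and variance $O(n)$. Thus $\sqrt n\tilde\gamma(h)\ge c\sqrt n\,b-O_p(1)$. Since $\tilde\gamma(0)=O_p(1)$, the result follows.
\end{proof}

\noindent\textbf{Representation and tools.} Under Assumption \ref{null} we may generate the data from independent variables $u_t\sim U(0,1)$ and $X_t\sim F_t$, by $a_t=\mathbf 1\{u_t\le\pi_t\}$ and $r_t=a_tX_t$. Let $\mathcal G_t=\sigma(u_1,\dots,u_{t+1},X_1,\dots,X_t)$ and $e_t=\varepsilon_t-1$. Then $a_t$ is $\mathcal G_{t-1}$-measurable, and $e_t$ is centered and independent of $\mathcal G_{t-1}$. Each $t_i-1$ is a stopping time. So, given $\mathcal G_{t_i-1}$, the law of $\varepsilon_{t_i}$ on $\{t_i=t\}$ is that of $\varepsilon_t$. To have $t_i$ defined for all $i$, we continue the sample after $n$ with $a_t=1$ and $F_t=F_n$. Unmarked sums and maxima over $i$ are over $i\le N_h$.

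For $M=\sum_{t\le n}c_te_t$ with predictable $c_t$, write $[M]=\sum c_t^2e_t^2$ and $\langle M\rangle=\sum c_t^2s_t^2$. Stopping just before $\langle M\rangle$ exceeds $y$ and using Markov's inequality gives
\begin{equation}\label{leng}
P(M^2+[M]>x,\ \langle M\rangle\le y)\le2y/x.
\end{equation}
We also use the inequality $e^{x-x^2/6}\le1+x+x^2/3$, $x\in\mathbb R$ (Delyon, 2009). It shows that $\exp(zM-z^2\Xi/2)$, with $\Xi=[M]/3+2\langle M\rangle/3$, has mean at most one for every real $z$. Hence
\begin{equation}\label{del}
P(|M|>x,\ \Xi\le y)\le2e^{-x^2/(2y)}.
\end{equation}
By the martingale CLT we mean the following statement (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). Suppose a martingale difference array satisfies the conditional Lindeberg condition, and the sum of its conditional variances tends in probability to a constant $\sigma^2$. Then its sum tends in law to $\mathcal N(0,\sigma^2)$, and its sum of squares tends in probability to $\sigma^2$.

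The partial sums $R_i=\sum_{l\le i}W_l$ satisfy $R_i=(1-1/k)R_{i-1}+Z_i$. Since $|Z_i|\le k$,
\begin{equation}\label{bounds}
|R_i|\le k^2,\qquad|W_i|\le2k,\qquad W_i=Z_i-\frac1k\sum_{l<i}\Big(1-\frac1k\Big)^{i-1-l}Z_l.
\end{equation}
In particular, the linear map $Z\mapsto W$ has norm at most $2$ on $\ell^2$. The same facts hold for the oracle. Put $D_i=\mu_{t_i}/\hat\mu_i-1$ for $i\ge k^2$, $D_i=0$ otherwise, and $A_i=W_i(1+D_i)$. The $A_i$ are predictable, and
\begin{equation}\label{dec}
W_iU_i=A_ie_{t_i}+W_iD_i.
\end{equation}
Finally, Assumption \ref{tune} implies $k^8=o(\nu)$.

\begin{lemma}\label{lem}
Let Assumptions \ref{null}, \ref{scale} and \ref{tune} hold, and put $\Delta_h=\lambda_n\nu^{1/4}\bar N_h^{3/4}\le\lambda_n\bar N_h$. For each $h$ there is an event $\mathcal E_h$, of probability at least $1-Ce^{-ck}$, on which
\begin{gather}
\max_i|D_i|\le C,\qquad\Big|\sum_iW_iD_i\Big|\le C\lambda_n\bar N_h^{1/2},\qquad k^2\sum_iD_i^2\le C\Delta_h,\label{l1}\\
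\sum_i(W_i-W_i^0)^2+\sum_i(A_i-W_i^0)^2\le Ch\Delta_h.\label{l2}
\end{gather}
The constants depend neither on $h$ nor on the zero process.
\end{lemma}

\begin{proof}
Let $\bar Y_j$ and $\bar\mu_j$ be the averages of $Y_{t_i}$ and $\mu_{t_i}$ over $i\in B_j$. Since $\varepsilon_t\ge0$, we have $Ee^{-z\varepsilon_t}\le e^{-z+Cz^2}$ for $z>0$. By successive conditioning, the average of $\varepsilon_{t_i}$ over $B_j$ is below $1/2$ with probability at most $e^{-cj}$. So, outside an event of probability $Ce^{-ck}$,
\begin{equation}\label{e1}
\bar Y_j\ge\underline\mu/2\qquad\text{for all }j\ge k-1.
\end{equation}
Let $\omega_j=\min(1,|\bar Y_j-\bar\mu_j|)$. As $\bar Y_j-\bar\mu_j$ is an average of $2j+1$ martingale differences, the mean of $\omega_j$ given the past before block $j$ is at most $Cj^{-1/2}$. From $e^x\le1+2x$ on $[0,1]$ we get $E\exp(\sum_{j\le J}\omega_j)\le e^{C\sqrt J}$. Thus $\sum_{j\le J}\omega_j>(C+1)\sqrt J$ has probability at most $e^{-\sqrt J}$. Summing over $J\ge k^2$, outside an event of probability $Ce^{-ck}$,
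\begin{equation}\label{e2}
\sum_{j\le\bar N_h^{1/2}}\omega_j\le C\bar N_h^{1/4}.
\end{equation}
Let $\mathcal E_h$ be the event where \eqref{e1} and \eqref{e2} hold. The rest of the argument is deterministic.

By \eqref{e1}, $|D_i|\le C$. Let $o_j$ be the total variation of $\mu$ over the dates spanned by $B_{j-1}\cup B_j$, so that $\sum_jo_j\le CV_n$. For $i\in B_j$ with $j\ge k$, we have $|D_i|\le C(o_j+\omega_{j-1})$. Within a block, $|D_{i+1}-D_i|\le C|\mu_{t_{i+1}}-\mu_{t_i}|$. Between blocks, we bound this increment by $|D_i|+|D_{i+1}|$. Only blocks with $j\le N_h^{1/2}$ occur, so with $\Lambda=V_n+\bar N_h^{1/4}$,
$$\sum_{i<N_h}|D_{i+1}-D_i|\le C\Lambda,\qquad\sum_iD_i^2\le C\sum_i|D_i|\le C\bar N_h^{1/2}\Lambda.$$
Summation by parts and \eqref{bounds} give
$$\Big|\sum_iW_iD_i\Big|=\Big|R_{N_h}D_{N_h}-\sum_{i<N_h}R_i(D_{i+1}-D_i)\Big|\le Ck^2\Lambda.$$
Since $k^2\Lambda\le\lambda_n(\nu\bar N_h)^{1/4}$, this proves \eqref{l1}.

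For $x,q\ge0$, $|\min(qx,k)-\min(x,k)|\le k|q-1|$. Taking $q=\mu_{t_i-h}/\hat\mu_i$ gives
$$|Z_i-Z_i^0|\le Ck(|D_i|+|\mu_{t_i}-\mu_{t_i-h}|),\qquad i\ge k^2.$$
Therefore $\sum_i(Z_i-Z_i^0)^2\le k^4+Ck^2(\sum_iD_i^2+hV_n)\le Ch\Delta_h$. The bound on the norm of the filter and $|A_i-W_i|\le2k|D_i|$ now yield \eqref{l2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{equiv}]
Let $M=\sum_i(A_i-W_i^0)e_{t_i}$. By \eqref{bounds}, \eqref{dec} and \eqref{l1}, it suffices to show that $(M^2+[M])/\bar N_h\pto0$. On $\mathcal E_h\cap\{2^l\nu\le\bar N_h<2^{l+1}\nu\}$, \eqref{l2} gives $\langle M\rangle\le C\lambda_n\nu2^{3l/4}$. By \eqref{leng}, for every $x>0$,
$$P(M^2+[M]>x\bar N_h)\le Ce^{-ck}+\frac{C\lambda_n}x\sum_{l\ge0}2^{-l/4}\to0.$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{bands}]
Fix $\beta\in(0,1/2)$, on which the constants may now depend. For a given $h$, let $M=\sum_iA_ie_{t_i}$. We first bound $\Xi$ by an observable quantity.

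By Assumption \ref{null}, there is $C_0$ with $E\min(e_t^2,C_0)\ge(1-\beta)s_t^2$ for all $t$ and $n$. Choose $C_1$ so that $A_i^2\le C_1k^2$ on $\mathcal E_h$. The variables
$$\min(A_i^2,C_1k^2)\big\{E[\min(e_{t_i}^2,C_0)\mid\mathcal G_{t_i-1}]-\min(e_{t_i}^2,C_0)\big\}$$
are martingale differences bounded by $Ck^2$. By Azuma's inequality, the sum of the first $N$ of them exceeds $\beta\max(N,\nu)$ with probability at most $\exp\{-c\max(N,\nu)/k^4\}$. Since $k^8=o(\nu)$, these probabilities sum over $N$ to at most $Ce^{-ck}$. Outside these events, and on $\mathcal E_h$,
$$(1-\beta)\langle M\rangle\le[M]+\beta\bar N_h.$$
Also, \eqref{dec} and \eqref{l1} give $[M]^{1/2}\le\widehat\Omega_{hh}^{1/2}+C(\lambda_n\bar N_h)^{1/2}$, so $[M]\le(1+\beta)\widehat\Omega_{hh}+\beta\bar N_h$. As $me^{-ck}\to0$, with probability tending to one all the $\mathcal E_h$ occur and
$$\Xi\le\Xi_h^*:=\frac{(1+\beta)\widehat\Omega_{hh}+2\beta\bar N_h}{1-\beta}\qquad\text{for all }h\le m.$$
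On the same event, $\max_h\widehat\Omega_{hh}\le Ck^2\sum_{t\le n}(1+\varepsilon_t^2)=O_p(k^2n)$. We may thus also suppose that $1\le\Xi_h^*\le n^2$ for all $h\le m$.

Put $\ell_n=\log(m\log n)$, and cover $[1,n^2]$ by $C\log n$ intervals $[y/(1+\beta),y]$. For each interval, \eqref{del} gives
$$P\big(M^2>2(1+\beta)^2\Xi_h^*\ell_n,\ \Xi\le\Xi_h^*\in[y/(1+\beta),y]\big)\le2e^{-(1+\beta)\ell_n}.$$
The sum over intervals and lags is $O((m\log n)^{-\beta})\to0$. Finally, $|S_h-M|\le C\lambda_n(\Xi_h^*)^{1/2}$ by \eqref{l1}. So $S_h^2\le2(1+2\beta)^2\Xi_h^*\ell_n$ for all $h\le m$, with probability tending to one. It remains to take $\beta$ small in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{chi}]
Let $W_{t,h}^0$ be the oracle weight of lag $h$ at date $t$, equal to zero if $a_ta_{t-h}=0$. Put $w_t=(W_{t,h}^0/\sqrt{n_h})_{h\le m}$ and $\Sigma=\sum_{t\le n}s_t^2w_tw_t'$. Set $p_t=0$ for $t\le0$.

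\emph{Step 1: $E\Sigma\ge cI_m$.} By Assumption \ref{feed}, the law of $(r_{t-m},\dots,r_t)$ given $\mathcal F_{t-m-1}$ is at least $\kappa^{m+1}$ times the law under which these returns are independent with $P(a_j=1)=p_j$. Work under the latter law, and condition also on $a_{t-m},\dots,a_t$. For $y\in\mathbb R^m$, let $b_h=y_ha_ta_{t-h}/\sqrt{n_h}$.

By \eqref{bounds}, $y'w_t$ is an affine function of the independent variables $\min(\varepsilon_{t-h},k)$, $h\le m$. The coefficient of the $h$th differs from $b_h$ by at most $k^{-1}\sum_l|b_l|$. Their variances are bounded below, by Assumption \ref{null} and $k\to\infty$. So the conditional variance of $y'w_t$ is at least $c\sum_hb_h^2$. It follows that, under the true law,
$$E(y'w_t)^2\ge c\sum_hy_h^2p_tp_{t-h}/n_h.$$
Summing over $t$ proves the claim.

\emph{Step 2: a coupling.} The argument is of the kind used by Bressaud, Fern\'andez and Galves (1999). Replace $(u_j,X_j)$ by an independent copy, and mark the resulting path by a prime. Call $j$, and every $t\in(j,n]$ with $a_t\ne a_t'$, a disagreement. At the other dates $r_t=r_t'$. Let $\tau_j$ be the last disagreement.

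Put $q_t=\min(1,p_t/\kappa)$. Both $\pi_t$ and $\pi_t'$ lie in $[\kappa^2q_t,q_t]$, and $p_t\le q_t$. Hence, if the $\ell$ dates before $t$ are free of disagreements,
$$|\pi_t-\pi_t'|\le q_t\gamma_\ell,\qquad\gamma_\ell=\min(1-\kappa^2,L\varrho^\ell).$$
So the conditional probability of a disagreement at $t$ is at most $\gamma_\ell$. This remains true if we condition on $u_t\le q_t$ at any fixed set of dates. The waiting time $\Theta$ from a disagreement to the next one thus satisfies, given the past,
$$P(\Theta=\infty)\ge q_*:=\prod_{\ell\ge0}(1-\gamma_\ell)>0,\qquad P(\Theta=\ell+1)\le\gamma_\ell.$$
For $c$ small this gives $E(e^{c\Theta}\mathbf 1\{\Theta<\infty\})\le1-q_*/2$. Let $I_{t,h}=\mathbf 1\{u_t\le q_t,\,u_{t-h}\le q_{t-h}\}$ for $h<t\le n$, and $I_{t,h}=0$ otherwise. Summing over the number of disagreements, we obtain
\begin{equation}\label{tail}
E\big(I_{t,h}e^{c(\tau_j-j)}\big)\le CEI_{t,h}\le Cp_tp_{t-h}.
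\end{equation}

\emph{Step 3: $\Sigma-E\Sigma\pto0$.} Fix $h,l\le m$. Let $K_j$ be the number of pairs of lag $h$ or $l$ that end in $[j,\min(\tau_j+m,n)]$. Define $K_j'$ likewise for the primed path; it has the same law. We have $K_j\le2(\tau_j+m-j+1)$ and $K_j\le\sum_{t=j}^{\tau_j+m}(I_{t,h}+I_{t,l})$. Multiplying these bounds and using \eqref{tail},
$$\sum_jEK_j^2\le C\sum_j\sum_{t=j}^ne^{-c(t-j)}(p_tp_{t-h}+p_tp_{t-l})\le C(n_h+n_l).$$
Outside $[j,\tau_j+m]$, the two paths have the same pairs and the same inputs $Z^0$. At the end of this interval, their partial sums $R^0$ differ by at most $2k^2$, and they are equal if $K_j+K_j'=0$. At each later pair, the weights differ by $1/k$ times this difference, which is then multiplied by $1-1/k$. Hence
$$\sum_t|W_{t,h}^0-W_{t,h}^{0\prime}|\le Ck^2(K_j+K_j'),$$
and similarly at lag $l$. Thus $|\Sigma_{hl}-\Sigma_{hl}'|\le Ck^3(K_j+K_j')/\sqrt{n_hn_l}$. The Efron--Stein inequality (Steele, 1986) bounds the variance of a function of independent variables by half the sum over $j$ of such mean squared changes. It gives
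$$Var(\Sigma_{hl})\le Ck^6\frac{n_h+n_l}{n_hn_l}\le\frac{Ck^6}\nu\to0.$$

\emph{Step 4: conclusion.} Let $\tilde w_t=(E\Sigma)^{-1/2}w_t$. By Steps 1 and 3, $\sum s_t^2\tilde w_t\tilde w_t'\pto I_m$, so that $\sum|\tilde w_t|^2=O_p(1)$. Moreover $\max_t|\tilde w_t|\le Ck/\sqrt\nu\to0$. With the uniform integrability of $e_t^2$, this gives the conditional Lindeberg condition. By the martingale CLT,
$$\sum_t\tilde w_te_t\dto\mathcal N(0,I_m),\qquad\sum_t\tilde w_t\tilde w_t'e_t^2\pto I_m.$$
Since $EN_h\le n_h/\kappa^2$, we have $\bar N_h=O_p(n_h)$. By Proposition \ref{equiv} and the boundedness of $(E\Sigma)^{-1/2}$, both limits persist when $w_te_t$ is replaced by $(G_{t,h}/\sqrt{n_h})_{h\le m}$. As $Q_m$ is invariant under invertible linear maps of the $G_t$, we get $Q_m\dto\chi_m^2$. The same argument for a single coordinate gives the limit of $T_h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
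By conditioning, it suffices to treat non-random sequences $(a_t)$ with $N=N_h\ge\nu$ and, in (ii), $\theta\sqrt N\to\vartheta$. Write $\xi_t=|x_t|^\delta$, $d_t=\xi_t-1$ and $e_t=|\eta_t|^\delta-1$. Then
$$d_t=\theta d_{t-1}+H_te_t,\qquad Cov(d_t,d_{t-l})=\gamma_0\theta^l,\qquad\gamma_0=\frac{s^2}{1-\theta^2(1+s^2)}.$$
We repeat the proof of Lemma \ref{lem} with $\xi_t$ in place of $\varepsilon_t$. Since $\xi_t\ge(1-\theta)|\eta_t|^\delta$, \eqref{e1} holds with a smaller constant, with probability tending to one. Since the covariances are summable, $E\omega_j\le Cj^{-1/2}$, so \eqref{e2} holds with $O_p(1)$ in place of $C$. The deterministic part then yields \eqref{l1} and \eqref{l2} with the same change.

The $\xi_t^2$ are uniformly integrable: their law is fixed in (i), and $d_t-e_t\to0$ in $L^2$ in (ii). Hence $\sum_i(Z_i^0-d_{t_i-h})^2=o_p(N)$. Also, $k^{-1}\sum_{l<i}(1-1/k)^{i-1-l}d_{t_l-h}$ has second moment $O(1/k)$. Combining these facts with \eqref{bounds} and \eqref{l2},
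\begin{equation}\label{approx}
\sum_i(W_i-d_{t_i-h})^2+\sum_i(A_i-d_{t_i-h})^2=o_p(N).
\end{equation}
Moreover $W_iU_i=A_id_{t_i}+W_iD_i$. The terms $W_iD_i$ have sum $o_p(\sqrt N)$ and sum of squares $o_p(N)$.

(i) The variables $d_td_{t-h}$ and $d_{t-h}^2$ can be approximated in $L^1$ by bounded functions of finitely many innovations. They therefore obey the law of large numbers along any non-random sets of $N\to\infty$ dates. By \eqref{approx} and the Cauchy--Schwarz inequality, $S_h/N\pto\gamma_0\theta^h$ and $\sum_iW_i^2/N\pto\gamma_0$. Next, $\widehat\Omega_{hh}\le4k^2\sum_iU_i^2=O_p(k^2N)$ and $k^2=o(N)$, so $T_h\pto\infty$. Finally, $S$ lies in the range of $\widehat\Omega$, whence $Q_m\ge T_h^2$.

(ii) Write $A_id_{t_i}=\theta A_id_{t_i-1}+A_iH_{t_i}e_{t_i}$. By \eqref{approx}, the first terms have sum $\theta N(s^2+o_p(1))$. Their sum of squares is $O_p(k^2\theta^2N)=o_p(N)$. Since $H_t=1+\theta d_{t-1}$, it also follows that $\sum_i(A_iH_{t_i}-e_{t_i-1})^2=o_p(N)$. These coefficients are predictable. By \eqref{leng}, we may replace $A_iH_{t_i}e_{t_i}$ by $e_{t_i-1}e_{t_i}$ in both the sum and the sum of squares. The latter variables are identically distributed martingale differences, and the average of their conditional variances tends to $s^4$. The martingale CLT gives $\widehat\Omega_{11}/N\pto s^4$ and
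\begin{equation}\label{expand}
T_1=\theta\sqrt N+\frac1{s^2\sqrt N}\sum_ie_{t_i-1}e_{t_i}+o_p(1)\dto\mathcal N(\vartheta,1).
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{opt}]
The validity and the power of $T_1$ follow from Propositions \ref{chi} and \ref{power}(ii). For the rest, regard $P_\vartheta$ as the law of the complete data $(a_t,x_t)_{t\le n}$, and put $p_t=g(t/n)$. Under $P_0$ the $x_t$ are i.i.d.\ with density $f$. Let $e(x)=|x|^\delta-1$. For a function $\phi$, write $\phi_t=\phi(x_t)$; terms that involve the dates $0$ or $n+1$ are omitted. Inner products and norms are those of $L^2(f)$ or $L^2(f\otimes f)$.

Differentiating $\int f_H=1$ and $\int|x|^\delta f_H=H$ at $H=1$ gives $\langle1,\psi\rangle=0$ and $\langle e,\psi\rangle=1$. This is justified by \eqref{dqm} and the $L^2$-continuity of $H\mapsto|x|^\delta\sqrt{f_H}$.

\emph{Step 1: the alternative.} We follow the standard argument of van der Vaart (1998, Theorem 7.2). Let $\upsilon_t=2\{(f_{1+\theta e_{t-1}}/f)^{1/2}(x_t)-1\}$ and $\sigma_1^2=\vartheta^2s^2\|\psi\|^2/\int g^2$. The left side of \eqref{dqm} is at most $Cy^2$ for all $y>-1$. By dominated convergence, $\sum_tE_0(\upsilon_t-\theta e_{t-1}\psi_t)^2\to0$. Hence, under $P_0$, $\sum\upsilon_t^2\pto\sigma_1^2$ and $\max|\upsilon_t|\pto0$. The conditional mean of $\upsilon_t$ is $-\int(\sqrt{f_{1+\theta e_{t-1}}}-\sqrt f)^2$, and by the same argument these means sum to $-\sigma_1^2/4+o_p(1)$. The law of $x_1$ tends to $f$ in total variation. Expanding $2\sum\log(1+\upsilon_t/2)$, we obtain
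\begin{equation}\label{lan1}
\log\frac{dP_\vartheta}{dP_0}=\theta\sum_te_{t-1}\psi_t-\frac{\sigma_1^2}2+o_p(1).
\end{equation}

\emph{Step 2: a mixture of null laws.} We perturb the trading probability and the law of the return by the same signs, a device used for missing data by Robins et al.\ (2009). Let $\phi,\chi,\chi^0$ be bounded functions with mean zero under $f$. Choose $\beta>0$ with $\beta\sup|\phi|\le(1-\sup g)/2$. For $\varsigma\in\{-1,1\}^n$, define a law of the observed returns as follows. Let
$$\pi_t=p_t(1+\varsigma_t\beta a_{t-1}\phi_{t-1}),$$
and, given the past and $a_t=1$, let $x_t=r_t/v(t/n)$ have density $f(1+\varsigma_t\theta\chi/\beta)$. Uniformly in $\varsigma$, this law satisfies Assumption \ref{null}, and Assumption \ref{feed} with $\kappa=1/2$. Its scale is
$$v^\delta(t/n)\{1+\varsigma_t\theta\langle e,\chi\rangle/\beta\},$$
which has total variation $O(1+\sqrt n|\langle e,\chi\rangle|)$. Thus Assumption \ref{scale} holds if $\langle e,\chi\rangle=0$. Under the condition of (ii), it holds for every $\chi$.

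Let $\bar P$ be the uniform mixture of these laws over $\varsigma$. Applying validity to the signs that maximize the rejection probability at each $n$, we get $\limsup E_{\bar P}\varphi_n\le\alpha$. Each sign enters only one factor of the likelihood, so the average can be taken date by date. The factor of a date with $a_t=0$ averages to one. The density of $\bar P$ with respect to the law of the observed data under $P_0$ is therefore exactly
$$\prod_t(1+\theta a_ta_{t-1}\phi_{t-1}\chi_t).$$

\emph{Step 3: completing the data.} Extend $\bar P$ to the complete data by drawing the unobserved $x_t$, in increasing order of $t$, from the densities
$$f(x)\big[1+\theta\{\phi_{t-1}\chi^0(x)+a_{t+1}\phi(x)\chi_{t+1}^0\}\big].$$
This is well defined, since $x_{t+1}$ is used only when it is observed. It does not change $E_{\bar P}\varphi_n$. Now $d\bar P/dP_0=\prod_t(1+\theta\zeta_t)$, with
$$\zeta_t=a_ta_{t-1}\phi_{t-1}\chi_t+(1-a_t)(\phi_{t-1}\chi_t^0+a_{t+1}\phi_t\chi_{t+1}^0).$$
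Under $P_0$ the $\zeta_t$ are bounded, centered, uncorrelated and 2-dependent. So $\theta^2\sum\zeta_t^2$ converges in probability to $\sigma_2^2=\lim Var(\theta\sum\zeta_t)$. A Taylor expansion and a regrouping of the terms give
\begin{equation}\label{lan2}
\log\frac{d\bar P}{dP_0}=\theta\sum_t\phi_{t-1}\{a_ta_{t-1}\chi_t+(1-a_ta_{t-1})\chi_t^0\}-\frac{\sigma_2^2}2+o_p(1).
\end{equation}

\emph{Step 4: the bounds.} By the martingale CLT, the sums in \eqref{lan1} and \eqref{lan2} are jointly asymptotically normal under $P_0$. The variance of their difference tends to
$$\mathsf d^2=\vartheta^2\|e\otimes\psi-\phi\otimes\chi\|^2+\vartheta^2\Big(\frac1{\int g^2}-1\Big)\|e\otimes\psi-\phi\otimes\chi^0\|^2.$$
By Le Cam's first and third lemmas, the three laws are mutually contiguous, and $\log(dP_\vartheta/d\bar P)\dto\mathcal N(-\mathsf d^2/2,\mathsf d^2)$ under $\bar P$. The Neyman--Pearson lemma gives
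$$\limsup E_\vartheta\varphi_n\le\Phi(\mathsf d-z_\alpha).$$
We now let $\phi\to e$ and $\chi^0\to\psi$ in $L^2(f)$. For (ii), let also $\chi\to\psi$, so that $\mathsf d\to0$. For (i), note that $\psi-e/s^2$ is orthogonal to $1$ and $e$. Bounded functions are dense in this orthogonal complement, since it is closed and has finite codimension. We may thus let $\chi\to\psi-e/s^2$ with $\langle e,\chi\rangle=0$. Then $\mathsf d\to\vartheta\|e\otimes e\|/s^2=\vartheta$.

\emph{Step 5: the oracle of PR.} Its denominator converges to a positive constant, and its normalized numerator is $n^{-1/2}\sum_t(Y_t-\mu_tp_t)(Y_{t-1}-\mu_{t-1}p_{t-1})$. Under $P_0$ this is a martingale sum, and $Var(Y_t)=\mu_t^2p_t(s^2+1-p_t)$. It is jointly asymptotically normal with the sum in \eqref{lan1}, with variance $\int v^{4\delta}g^2(s^2+1-g)^2$. Since $E_0(Y_t\psi_t)=\mu_tp_t$ and $E_0(Y_te_t)=\mu_tp_ts^2$, the limiting covariance is
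$$\vartheta s^2\Big(\int g^2\Big)^{-1/2}\int v^{2\delta}g^2.$$
Le Cam's third lemma gives the stated power. The inequality $\mathrm{ARE}<1$ follows from the Cauchy--Schwarz inequality and $g<1$.
\end{proof}

\end{document}
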